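\documentclass{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\rdet}{\rho_{\mathrm{det}}}
\newcommand{\rrand}{\rho_{\mathrm{rand}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Lower Bounds and Randomized Speed-ups for Refinement in On-Demand Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The long-run average reward of a Markov decision process can be approximated by running value iteration (VI) inside its maximal end components (MECs) and combining the resulting intervals on the MEC quotient.
The on-demand VI of Ashok et al.\ refines a MEC by halving its interval, and they asked how this rule should be tuned.
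We bound what tuning can achieve for rules that know the quotient and see the MECs only through their intervals.
We count VI steps inside MECs and compare with the best allocation in hindsight, allowing an additive slack $\gamma$ in precision.
Call a set of MECs heavy if some strategy ends in it with probability at least $\gamma$.
(1)~Unless one MEC lies in all heavy sets, every rule that iterates until a target precision is met has an unbounded competitive ratio.
(2)~On every quotient, the best deterministic ratio is the least $\ell_1$-norm of a fractional cover of the heavy sets, up to a factor $2$ in $\gamma$.
(3)~The best randomized ratio is at least half the least \emph{squared $\ell_2$-norm} of such a cover.
For fixed $\gamma$, we match this up to a factor $10$ in $\gamma$, an additive constant, and a factor logarithmic in the number of memoryless deterministic strategies.
(4)~With $m$ MECs and fixed $\gamma$, randomization can lower the ratio from $\sqrt m$ to a constant.
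Conversely, a constant randomized ratio implies a deterministic ratio $O(\sqrt m)$ at slack $2\gamma$.
\end{abstract}

\section{Introduction}

Markov decision processes (MDPs) describe systems that are subject to both chance and choice, and their long-run average reward expresses quantities such as throughput or availability~\cite{Put94}.
Almost every run of a finite MDP settles in a \emph{maximal end component (MEC)}.
The optimal average reward is therefore determined by the values of the MECs and by the \emph{MEC quotient}, which records how they can be reached.

\paragraph{On-demand value iteration}
Ashok, Chatterjee, Daca, K\v{r}et\'insk\'y and Meggendorfer~\cite{ACDKM17} turned this decomposition into an anytime algorithm.
Value iteration (VI) inside a MEC yields a shrinking interval around its value, and reachability analysis on the quotient combines these intervals into bounds for the whole MDP.
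A MEC that is unlikely to be reached, or not worth reaching, needs little precision.
Their algorithm lets simulations select a MEC and then iterates in it until the width of its interval is halved.

\paragraph{The tuning problem}
The conclusion of~\cite{ACDKM17} asks how to tune this process.
It suggests replacing halving by a precision target derived from the current values on the quotient, in order to avoid unnecessary updates.
The difficulty is that the speed of VI in a MEC is not known beforehand.

We study this question by competitive analysis.
A \emph{refinement rule} knows the quotient, observes the intervals, and chooses the MEC in which the next VI step is made.
It is $\rho$-competitive with slack $\gamma$ if, whenever some allocation of $B$ steps achieves a certain precision, the rule comes within $\gamma$ of that precision after about $\rho B$ steps in expectation.
Only steps inside MECs are charged.
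Our lower bounds concern this class of rules, and not algorithms that analyse the transitions of a MEC by other means, such as linear programming.

\paragraph{Our contribution}
We give bounds for each individual quotient.
A set of MECs is \emph{$\theta$-heavy} if some strategy ends in it with probability at least $\theta$.
Consider non-negative weights $x_i$ on the MECs that sum to at least $1$ on every $\theta$-heavy set.
Let $\Mod_1(\theta)$ be the least possible $\sum_i x_i$ and $\Mod_2(\theta)$ the least possible $\sum_i x_i^2$.
\begin{itemize}
\item \emph{Precision targets.}
If $\Mod_1(\gamma)>1$, then no rule that iterates until a target precision is met has a finite ratio, however it chooses the targets (Theorem~\ref{th:prec}).
This applies both to halving and to the suggested replacement.
\item \emph{Deterministic rules.}
The best ratio lies between $\Mod_1(\gamma)$ and $\Mod_1(\gamma/2)$.
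The upper bound is achieved by a rule that never looks at the current values (Theorem~\ref{th:det}).
\item \emph{Randomized rules.}
Our main result (Theorem~\ref{th:rand}) places the best ratio between
\[
\tfrac12\Mod_2(\gamma)
\quad\text{and}\quad
O\bigl(\Mod_2(\gamma/10)\,\log(2N)\,\log^2(2/\gamma)+1/\gamma\bigr),
\]
where $N$ is at most the number of memoryless deterministic strategies of the quotient.
\item \emph{Separations.}
On a quotient with $m$ MECs and a single choice, deterministic rules have ratio at least $\sqrt m$, while a randomized rule has ratio $O(\gamma^{-3})$ (Theorem~\ref{th:sep}).
Corollary~\ref{cor:max} shows that the order $\sqrt m$ is extremal, up to doubling the slack.
A second quotient shows that the factor $\log N$ above cannot be replaced by $o(\log N/\log\log N)$ (Theorem~\ref{th:log}).
\end{itemize}

\paragraph{Further related work.}
On-demand VI builds on the learning-based verification of~\cite{BCC14}, and its successively tightened precision targets are reused for stochastic games in~\cite{KMW23}.
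These works establish correctness and convergence.
The states that have to be explored are studied in~\cite{KM20}, and worst-case convergence rates of average-reward VI in~\cite{LR25}.
We are not aware of earlier bounds on how VI should be divided among MECs.

Closest in method is the theory of priced information~\cite{CFG02}.
There, Cicalese and Laber~\cite{CL11} derive deterministic competitive algorithms from fractional covers of certificates, and Theorem~\ref{th:det} adapts their idea.
Competitive refinement of intervals has been studied for sums and for selection~\cite{KT01,GSS11}.
The quantities $\Mod_1$ and $\Mod_2$ are known as discrete moduli, and our randomized lower bound uses the dual description of $\Mod_2$ from~\cite{AP16}.
Our randomized rule combines importance sampling with the telescoping of multilevel Monte Carlo~\cite{Gil08}.
What is new, to our knowledge, is the connection between $\Mod_2$ and the randomized competitive ratio, together with the resulting separations.

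The proofs of the theorems are given in the appendix.

\section{Preliminaries}

\subsection{Markov decision processes}

An MDP has finitely many states, one of them initial, and finitely many actions in each state.
An action $a$ in a state $z$ has a reward $r(z,a)$ and a successor distribution $\Delta(z,a,\cdot)$.
We normalize rewards to $[0,1]$.
The \emph{value} is the maximal expected long-run average reward.
An \emph{end component} is a set of states and actions that is closed under the transitions of these actions and strongly connected by them.
We number the maximal ones $1,\dots,m$.
MEC $i$ is an MDP of its own, in which all states have the same value $v_i$.

\paragraph{Value iteration}
Inside MEC $i$, VI starts from $t_0=0$, and its $n$-th \emph{step} computes
\[
t_n(z)=\max_a\Bigl(r(z,a)+\sum_{z'}\Delta(z,a,z')\,t_{n-1}(z')\Bigr)
\]
for all states $z$ of the MEC.
Let $l_i(n)$ and $u_i(n)$ be the least and the greatest entry of $t_n-t_{n-1}$, with $l_i(0)=0$ and $u_i(0)=1$.
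The update is monotone and commutes with adding constants, so the intervals $[l_i(n),u_i(n)]$ are nested.
They contain $v_i$, since $t_n(z)/n\to v_i$~\cite[Thm.~9.4.1]{Put94}.
For real $h\ge0$ we write $l_i(h)$ for $l_i(\lfloor h\rfloor)$.

\paragraph{The quotient}
The \emph{quotient} $Q$ collapses each MEC into a single state.
This state keeps the actions that leave the MEC and receives a terminal action $\mathsf{stay}$.
The quotient has no end components, so every strategy almost surely takes $\mathsf{stay}$.
Each memoryless deterministic strategy thus yields a probability vector $p$, where $p_i$ is the probability of staying in MEC $i$.
Let $P$ be the set of these vectors, let $N=|P|$, and put
\[
F(y)=\max_{p\in P}\sum_i p_iy_i .
\]
The value of the MDP is $F(v_1,\dots,v_m)$~\cite[Thm.~2]{ACDKM17}.

An \emph{instance} of $Q$ is an MDP with quotient $Q$.
Any $m$ strongly connected MDPs give an instance: substitute them for the collapsed states, and attach the incoming transitions and the leaving actions to one state of each.

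\subsection{Refinement rules}

An \emph{allocation} is a vector $n$ of $m$ non-negative integers, giving the number of steps made in each MEC.
Its cost is $|n|=\sum_i n_i$.
It yields the bounds
\[
L(n)=F\bigl(l_1(n_1),\dots,l_m(n_m)\bigr),\qquad
U(n)=F\bigl(u_1(n_1),\dots,u_m(n_m)\bigr)
\]
on the value, which are those of the bounded MEC quotient of~\cite{ACDKM17}.
We write $\gap(n)=U(n)-L(n)$.
Further steps never decrease $L$ and never increase $U$.

\begin{definition}[Refinement rule]
A \emph{refinement rule} for $Q$ repeatedly selects a MEC and makes one step in it.
Its choice may depend on $Q$, on the earlier choices and the intervals they produced, and, if the rule is \emph{randomized}, on random bits.
The rule is \emph{oblivious} if it ignores the intervals.
\end{definition}

\begin{definition}[Competitive ratio]
Fix a \emph{slack} $\gamma\in(0,1]$.
Given an instance and an allocation $n^*$, let $T$ be the number of steps after which the gap of the rule is first smaller than $\gap(n^*)+\gamma$.
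The rule is \emph{$\rho$-competitive} if there is a constant $b$ such that
\[
\E[T]\le\rho\,|n^*|+b
\]
for all instances of $Q$ and all $n^*$.
We denote by $\rdet(\gamma)$ and $\rrand(\gamma)$ the infimum of such $\rho$ over deterministic and over randomized rules, respectively.
\end{definition}

In particular, such a rule reaches a gap below $\varepsilon$ at about $\rho$ times the least cost of reaching gap $\varepsilon-\gamma$.
All our upper bounds hold with $b=0$.

\begin{remark}
The upper bounds use only that the intervals are nested.
They remain valid if a step is a single state update, or if VI is replaced by another anytime solver with sound bounds.
In each lower bound, all MECs have the same number of states, so weighting the steps by this number makes no difference.
\end{remark}

\subsection{Heavy sets and covers}

For a vector $x$ and a set $S$ of MECs, write $x(S)=\sum_{i\in S}x_i$, and let $\one_S$ be the indicator vector of $S$.

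\begin{definition}[Cover]
Let $\theta\in(0,1]$.
A set $S$ is \emph{$\theta$-heavy} if $p(S)\ge\theta$ for some $p\in P$, that is, if $F(\one_S)\ge\theta$.
A \emph{$\theta$-cover} is a vector $x\ge0$ with $x(S)\ge1$ for all $\theta$-heavy $S$.
Taking minima over all $\theta$-covers, we define
\[
\Mod_1(\theta)=\min_x\sum_i x_i,\qquad \Mod_2(\theta)=\min_x\sum_i x_i^2 .
\]
\end{definition}

\begin{example}\label{ex:running}
The MDP in~\cite[Fig.~1]{ACDKM17} has three MECs, and $P$ consists of $(1,0,0)$, $(0,1,0)$ and $(0,0.999,0.001)$.
For $\theta>0.001$, a set is $\theta$-heavy exactly if it contains one of the first two MECs.
Hence $(1,1,0)$ is an optimal cover, and both moduli equal $2$.
\end{example}

A cover prescribes how deep each MEC has to be iterated.

\begin{lemma}\label{lem:cover}
Let $x$ be a $\theta$-cover, $B>0$ and $|n^*|\le B$.
Then the set $S=\{i\mid n_i^*>Bx_i\}$ is not $\theta$-heavy.
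\end{lemma}
\begin{proof}
Either $S$ is empty, or $x(S)<n^*(S)/B\le1$. \qed
\end{proof}

\section{Refinement Solutions}

Most of our lower bounds are built from MECs that reveal nothing for a prescribed number of steps.

\begin{lemma}[Delays]\label{lem:delay}
For all integers $2\le d\le D+1$ there is a strongly connected MDP with $D+1$ states whose interval is $[0,1]$ after fewer than $d$ steps, and $[1,1]$ after $d$ or more steps.
\end{lemma}
\begin{proof}
The states are $z_0,\dots,z_D$.
State $z_0$ has a self-loop with reward $1$, and an action with reward $0$ that leads to a uniformly random state.
For $j\ge1$, the only action of $z_j$ has reward $0$ and leads to $z_{\min(j,d-1)-1}$.
The distance from $z_j$ to $z_0$ is $\min(j,d-1)$, so $t_n(z_j)=\max\{0,\,n-\min(j,d-1)\}$.
For $1\le n<d$, the vector $t_n-t_{n-1}$ is $1$ at $z_0$ and $0$ at $z_D$.
For $n\ge d$ it is $1$ everywhere. \qed
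\end{proof}

We say that this MEC has \emph{delay} $d$, and that it is \emph{resolved} once it has received $d$ steps.
We always take a common, sufficiently large $D$.
Periodicity plays no role here, since every recurrent class contains $z_0$ and a self-loop on it.
If all MECs are of this kind and $R$ is the set of resolved ones, then
\begin{equation}\label{eq:resolved}
\gap=1-F(\one_R).
\end{equation}

\subsection{Precision-driven refinement}

\begin{definition}[Precision-driven rule]
A rule is \emph{precision-driven} if, after any step that leaves an interval of positive width unchanged, it makes its next step in the same MEC.
\end{definition}

Consider a rule that selects a MEC, sets a target below its current width, and iterates until the target is met.
Such a rule is precision-driven, whichever way the target is computed.
An example is the on-demand VI of~\cite{ACDKM17}, run with the MECs collapsed in advance.

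\begin{theorem}\label{th:prec}
The following holds for all precision-driven rules, including randomized ones.
\begin{enumerate}
\item On a quotient with $\Mod_1(\gamma)>1$, no such rule is $\rho$-competitive with slack $\gamma$ for any finite $\rho$.
\item Let $m$ be a multiple of $4$, and let the quotient consist of a single uniform transition to $m$ MECs that cannot be left.
For every such rule there is an instance with two states per MEC and $O(m)$-bit probabilities on which an allocation of cost $3m$ has gap $1/8$, while with probability at least $1-(3/4)^{m/2}$ the gap of the rule is still at least $1/4$ after $2^m$ steps.
\end{enumerate}
\end{theorem}

The condition $\Mod_1(\gamma)>1$ says that no single MEC belongs to all $\gamma$-heavy sets.
The second part shows that the failure needs neither large MECs nor rare events.
Its MECs are variants of the example with which~\cite{ACDKM17} refutes a conjectured stopping criterion.
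The plateau that misleads that criterion also traps a rule that waits for progress.

\subsection{Deterministic refinement}

The remedy is to ration steps.
Given a cover $x$, the \emph{fixed-rate rule} declares the $j$-th step of MEC $i$ due at time $j/x_i$, or never if $x_i=0$.
It makes the steps in the order of their due times.

\begin{theorem}\label{th:det}
For every quotient and every $\gamma\in(0,1]$,
\[
\Mod_1(\gamma)\le\rdet(\gamma)\le\Mod_1(\gamma/2).
\]
The upper bound is achieved by a fixed-rate rule.
\end{theorem}

In Example~\ref{ex:running}, this gives $\rdet(\gamma)=2$ for all $\gamma>0.002$.
Since the fixed-rate rule is oblivious, the theorem also limits the use of the current values.
Any ratio that a deterministic rule achieves with their help is achieved without them at twice the slack, provided $\gamma\le1/2$.

\subsection{Randomized refinement}

To compete with a budget $B$, the fixed-rate rule takes every MEC $i$ to depth $Bx_i$.
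But $L$ is attained by a single strategy, and the work spent on the other strategies serves only to identify that one.
For this purpose a sample is enough.
If MEC $i$ is taken to depth $Bx_i$ only with probability proportional to $x_i$, then the expected cost is proportional to $B\sum_i x_i^2$.
It turns out that no rule can avoid this sum of squares.

\begin{theorem}\label{th:rand}
For every quotient and every $\gamma\in(0,1]$, with $J=\lceil\log_2(10/\gamma)\rceil$,
\[
\tfrac12\Mod_2(\gamma)\;\le\;\rrand(\gamma)\;\le\;24\,(J+1)^2\ln(16N)\,\Mod_2(\gamma/10)+\frac{600}{\gamma}.
\]
The upper bound is achieved by Algorithm~\ref{alg:sample}.
\end{theorem}

We now describe the algorithm.
Let $\theta=\gamma/10$ and $K=4(J+1)\ln(16N)$, and let $x$ be a $\theta$-cover attaining $\Mod_2(\theta)$.
To \emph{advance} a MEC to depth $h$ means to make steps in it until it has received at least $\lfloor h\rfloor$ in total.

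The algorithm works in stages with budgets $B=1,2,4,\dots$.
Each stage samples on $J+1$ levels, taking few deep samples and many shallow ones.
For MEC $i$ and level $j\in\{0,\dots,J\}$, define a depth, a probability and a discount by
\[
h_{ij}=2^{-j}Bx_i,\qquad
q_{ij}=\min\{1,K2^jx_i\},\qquad
\alpha_{ij}=\begin{cases}\frac{2^{-j}}{2(J+1)}&\text{if }q_{ij}<1,\\[2pt] 0&\text{otherwise,}\end{cases}
\]
and set $h_{i,J+1}=0$.
The pair $(i,j)$ is \emph{marked} with probability $q_{ij}$.

When evaluating $p\in P$, we disregard the set
\[
Z_p=\{i\mid x_i<1\text{ and }p_i>2\theta x_i\}
\]
of MECs that are sampled too rarely for their weight.
We also cut off MEC $i$ at depth $Bp_i/\theta$, which is what we can afford if $p$ is selected.
Accordingly, let $f^p_i(h)=l_i(\min\{h,Bp_i/\theta\})$.
Set $y^p_{ij}=0$ for $i\in Z_p$, and otherwise
\[
y^p_{ij}=p_i\bigl(f^p_i(h_{ij})-f^p_i(h_{i,j+1})\bigr)\in[0,p_i].
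\]
This number is known once MEC $i$ has been advanced to depth $h_{ij}$.
The score of $p$ is
\begin{equation}\label{eq:score}
\score(p)=\sum_{(i,j)\text{ marked}}(1-\alpha_{ij})\,\frac{y^p_{ij}}{q_{ij}} .
\end{equation}
The discounts protect against overestimates on the sparsely sampled levels.

\begin{algorithm}[t]
\caption{\textsc{SampledRefinement}}\label{alg:sample}
\begin{algorithmic}[1]
\Require the set $P$, the parameter $\theta$, a $\theta$-cover $x$
\For{$B=1,2,4,\dots$}
  \State Mark each pair $(i,j)$ independently with probability $q_{ij}$ \label{ln:mark}
  \State For each marked $(i,j)$, advance MEC $i$ to depth $h_{ij}$ \label{ln:probe}
  \State Select $\hat p\in P$ with maximal score \eqref{eq:score} \label{ln:select}
  \State Advance every MEC $i$ to depth $B\hat p_i/\theta$ \label{ln:raise} \Comment{Raise $L$}
  \For{$\lceil 8B/\theta\rceil$ rounds} \label{ln:loop} \Comment{Lower $U$}
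    \State Let $p\in P$ attain the current upper bound $U$
    \State Draw $i$ with probability $p_i$ and make one step in MEC $i$
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The loop in line~\ref{ln:loop} follows a most promising strategy, as the simulations of~\cite{ACDKM17} do, but it makes only one step per visit.
It takes care of the upper bound at cost $O(B/\theta)$ on every quotient.
The modulus enters only through the search for a good lower bound.

\begin{remark}
Optimal covers need not be computed.
Both rules work with any cover, with $\sum_i x_i$ or $\sum_i x_i^2$ in place of the modulus.
For example, let $w_i$ be the maximal probability of reaching MEC $i$.
Then $x_i=\min\{1,w_i/\theta\}$ is a $\theta$-cover, obtained by $m$ reachability computations.
\end{remark}

\section{Comparison of the rules}

By the Cauchy--Schwarz inequality, $\Mod_1(\gamma)^2\le m\,\Mod_2(\gamma)$.
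Theorems~\ref{th:det} and~\ref{th:rand} therefore limit the benefit of randomization.

\begin{corollary}\label{cor:max}
For every quotient with $m$ MECs and every $\gamma\in(0,1/2]$,
\[
\rrand(\gamma)\ge\frac{\rdet(2\gamma)^2}{2m}.
\]
\end{corollary}

We use two families of quotients to examine how tight our bounds are.

\subsection{Models}

In both families the MECs cannot be left, and they form $k$ disjoint \emph{groups}.
\begin{itemize}
\item In the \emph{choice-first} quotient $Q_{k,g}$, each group has $g$ MECs.
The initial state has one action per group, which leads to a uniformly random MEC of that group.
Here $m=kg$ and $N=k$.
\item In the \emph{chance-first} quotient $Q'_k$, each group has $k$ MECs.
First a group is drawn uniformly at random, and then the strategy chooses one of its MECs.
Here $m=k^2$ and $N=k^k$.
\end{itemize}
A set is $\theta$-heavy in $Q_{k,g}$ if it contains $\lceil\theta g\rceil$ MECs of one group, and in $Q'_k$ if it meets $\lceil\theta k\rceil$ groups.
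By symmetry and convexity, a constant cover is optimal in both cases.
Thus $Q_{k,g}$ has
\begin{equation}\label{eq:moduli}
\Mod_1(\theta)=\frac{kg}{\lceil\theta g\rceil},\qquad
\Mod_2(\theta)=\frac{kg}{\lceil\theta g\rceil^2},
\end{equation}
and $Q'_k$ has the same moduli as $Q_{k,k}$.

\subsection{Results}

\begin{theorem}\label{th:sep}
Let $k\ge g\ge1$ and $\gamma\in(0,1]$. On $Q_{k,g}$,
\begin{enumerate}
\item $k\le\rdet(\gamma)\le 2k/\gamma$;
\item if $\gamma\le1/2$, every oblivious randomized rule has ratio at least $k/8$;
\item $k/(2g)\le\rrand(\gamma)\le c\,k/(\gamma^3g)$, where $c$ is an absolute constant.
\end{enumerate}
\end{theorem}

Since $k/g=k^2/m$, Corollary~\ref{cor:max} is tight for fixed $\gamma$ up to a constant factor, for deterministic ratios ranging from $\sqrt m$ to $m$.
For $g=k$ and fixed $\gamma\le1/2$, neither looking at the intervals nor randomizing brings the ratio below order $\sqrt m$ on its own.
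Together they make it constant.

\begin{theorem}\label{th:log}
On $Q'_k$, we have $\rrand(\gamma)\ge k/32$ for every $\gamma\in(0,1/2]$.
\end{theorem}

This quotient has $\Mod_2(\theta)\le\theta^{-2}$ and $k=\Theta(\log N/\log\log N)$.
The dependence on $N$ in Theorem~\ref{th:rand} is therefore necessary up to a factor $\log\log N$.
Table~\ref{tbl:ratios} summarizes the comparison.

\begin{table}[t]
\centering
\caption{Best competitive ratios for $m=k^2$ MECs, $k\ge2$, and fixed slack $\gamma\le1/2$.}
\label{tbl:ratios}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{lccc}
\toprule
Quotient & Precision-driven & Deterministic & Randomized\\
\midrule
choice-first $Q_{k,k}$ & $\infty$ & $\Theta(\sqrt m)$ & $\Theta(1)$\\
chance-first $Q'_k$ & $\infty$ & $\Theta(\sqrt m)$ & $\Theta(\sqrt m)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We have bounded how far the refinement in on-demand VI can be improved when MECs are seen only through their intervals.
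Better precision targets give no finite ratio, unless one MEC lies in all heavy sets.
Deterministic rules are limited by $\Mod_1$, which fixed rates attain up to a factor two in the slack.
Randomized rules are limited by $\Mod_2$, which sampling approaches when the quotient has few strategies.

Two questions remain open.
For quotients with exponentially many strategies our randomized bounds can be far apart, and Table~\ref{tbl:ratios} shows that the moduli alone cannot close this gap.
Moreover, we have not charged for computations on the quotient, in particular for maximizing the score, and we have not evaluated the rules experimentally.
Whether the saved steps translate into saved time on practical models is still to be determined.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{th:prec}}

\paragraph{Part 1}
The first choice of the rule does not depend on the instance, and some MEC $i$ is chosen first with probability at least $1/m$.
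Since $\Mod_1(\gamma)>1$, the vector $\one_{\{i\}}$ is not a $\gamma$-cover.
Hence some $\gamma$-heavy set $S$ avoids $i$.

Give MEC $i$ delay $D+1$ and all others delay $2$.
By \eqref{eq:resolved}, two steps in each MEC of $S$ give a gap of at most $1-\gamma$, at cost at most $2m$.
If the rule starts in MEC $i$, it spends its first $D$ steps there, and its gap remains $1$.
Thus $\E[T]\ge D/m$, and $D$ is arbitrary.

\paragraph{Part 2}
Consider a MEC with states $z,z'$ and a parameter $\eta\in(0,1]$.
State $z$ has a self-loop with reward $1/2$, and an action with reward $0$ that moves to $z'$ with probability $\eta$ and otherwise remains in $z$.
State $z'$ has a self-loop with reward $1$, and an action with reward $0$ that moves to $z$ or $z'$ uniformly.

Clearly $t_n(z')=n$.
If $t_{n-1}(z)=(n-1)/2$, then
\[
t_n(z)=\frac{n-1}{2}+\max\Bigl\{\frac12,\ \frac{\eta(n-1)}{2}\Bigr\}.
\]
So the interval is $[1/2,1]$ after $n$ steps whenever $1\le n\le1+1/\eta$.
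For $\eta=1$ it is $[1,1]$ after three steps.
Call the MEC \emph{fast} if $\eta=1$ and \emph{slow} if $\eta=2^{-m}$.

Make a uniformly random set of $m/4$ MECs slow and the others fast.
Three steps in every MEC give gap $\frac14\cdot\frac12=\frac18$.
The gap is at least $1/4$ as long as at most $m/2$ MECs have received a second step.

List the MECs in the order in which they receive their second step.
Up to that step, fast and slow MECs have identical intervals.
Given that all earlier entries of the list are fast, the next one is therefore fast with probability at most $3/4$.
So the list begins with $m/2$ fast MECs with probability at most $(3/4)^{m/2}$.

Otherwise, either the list never reaches length $m/2$, or one of its first $m/2$ entries is slow.
In the first case the gap never falls below $1/4$.
In the second case, the second step in the slow MEC leaves its interval unchanged.
The rule then remains there until the MEC has received more than $2^m$ steps, and the gap is at least $1/4$ throughout.
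Averaging over the slow set yields a fixed instance with the claimed probability. \qed

\section{Proof of Theorem~\ref{th:det}}

\paragraph{Lower bound}
Run a deterministic rule for $t$ steps, answering $[0,1]$ each time, and let $n$ be the resulting allocation.
Let $S$ minimize $n(S)$ among the $\gamma$-heavy sets.
If $n(S)>0$, then $n/n(S)$ is a $\gamma$-cover.
In either case, $n(S)\le t/\Mod_1(\gamma)$.

Give MEC $i$ delay $n_i+2$.
This instance is consistent with the answers, so the rule has gap $1$ after $t$ steps.
The allocation that resolves exactly $S$ has gap at most $1-\gamma$, so $T>t$.
Its cost is at most $t/\Mod_1(\gamma)+2m$.
Letting $t\to\infty$ gives the claim.

\paragraph{Upper bound}
Use the fixed-rate rule with a $(\gamma/2)$-cover $x$ attaining $\Mod_1(\gamma/2)$.
Let $B=|n^*|$.
If $B=0$, then $T=0$.
Otherwise, the steps due by time $B$ form the allocation $n_i=\lfloor Bx_i\rfloor$, of cost at most $B\,\Mod_1(\gamma/2)$.

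Let $S=\{i\mid n_i<n_i^*\}$.
Since $n_i^*$ is an integer, $S=\{i\mid n_i^*>Bx_i\}$, and Lemma~\ref{lem:cover} gives $F(\one_S)<\gamma/2$.
Outside $S$, the intervals of $n$ are contained in those of $n^*$.
Inside $S$, the endpoints differ by at most $1$.
Hence $L(n)>L(n^*)-\gamma/2$ and $U(n)<U(n^*)+\gamma/2$. \qed

\section{Proof of Theorem~\ref{th:rand}}\label{app:rand}

\subsection{Lower bound}

Let $x$ attain $M=\Mod_2(\gamma)$.
Replacing negative entries by $0$ preserves the covering constraints and lowers the norm.
So $x$ also minimizes $\frac12\sum_i x_i^2$ over all real vectors that satisfy these constraints.
The constraints are affine, and the Karush--Kuhn--Tucker conditions give multipliers $\mu_S\ge0$ for the $\gamma$-heavy sets $S$ such that
\[
x_i=\sum_{S\ni i}\mu_S,\qquad\text{and}\qquad x(S)=1\text{ whenever }\mu_S>0 .
\]
It follows that $\sum_S\mu_S=\sum_S\mu_S\,x(S)=\sum_i x_i^2=M$.
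Draw $S$ with probability $\mu_S/M$.
Then $\Pr[i\in S]=x_i/M$.

Fix $B>0$.
Give each $i\in S$ delay $\lfloor Bx_i\rfloor+2$, and every other MEC a delay greater than $BM$.
Resolving $S$ costs at most $B\,x(S)+2m=B+2m$ and gives a gap of at most $1-\gamma$.
The rule cannot come within $\gamma$ of this gap before it has resolved some MEC.

Fix the random bits of the rule and an integer $0\le t\le BM$.
Let $n$ be its allocation after $t$ steps when every answer is $[0,1]$.
This allocation does not depend on $S$.
The actual run agrees with this one until a MEC is resolved.
That happens within $t$ steps only if some $i\in S$ has $n_i>Bx_i$.
Therefore
\[
\Pr[T\le t]\;\le\sum_{i:\,n_i>Bx_i}\frac{x_i}{M}\;\le\;\frac{t}{BM}.
\]
Averaging over the random bits and summing over $t$, we obtain
\[
\E[T]\ge\sum_{t=0}^{\lfloor BM\rfloor}\Bigl(1-\frac{t}{BM}\Bigr)\ge\frac{BM}{2}.
\]
The same bound holds for some fixed $S$.
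Letting $B\to\infty$ gives $\rrand(\gamma)\ge M/2$.

\subsection{Upper bound}

Fix an instance and an allocation $n^*\ne0$, and write $L^*=L(n^*)$ and $U^*=U(n^*)$.
In the following lemmas we consider one stage with $B\ge|n^*|$ and condition on all earlier stages.
The numbers $y^p_{ij}$ are determined by the instance and by $B$, so they are not random.

\begin{lemma}\label{lem:Z}
Every $p\in P$ satisfies $p(Z_p)<\theta$.
\end{lemma}
\begin{proof}
Each $i\in Z_p$ has $p_i<\theta$, since otherwise $\{i\}$ would be $\theta$-heavy and $x_i\ge1$.
Suppose that $p(Z_p)\ge\theta$.
A minimal $S\subseteq Z_p$ with $p(S)\ge\theta$ then has $p(S)<2\theta$.
It is $\theta$-heavy, but $x(S)<p(S)/(2\theta)<1$, a contradiction. \qed
\end{proof}

\begin{lemma}\label{lem:conc}
With probability at least $7/8$, every $p\in P$ satisfies
\[
\sum_{i,j}(1-2\alpha_{ij})\,y^p_{ij}-\theta\;\le\;\score(p)\;\le\;\sum_{i,j}y^p_{ij}+\theta .
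\]
\end{lemma}
\begin{proof}
Fix $p$.
Let $Y_{ij}=y^p_{ij}/q_{ij}$ if $(i,j)$ is marked, and $Y_{ij}=0$ otherwise.
These variables are independent, and $\E[Y_{ij}]=y^p_{ij}$.
This includes the case $q_{ij}=0$, in which $x_i=0$ and hence $y^p_{ij}=0$.
Put $\lambda=\ln(16N)/\theta$.
We claim that
\begin{equation}\label{eq:mgf}
\E\bigl[e^{\lambda(1-\alpha_{ij})Y_{ij}}\bigr]\le e^{\lambda y^p_{ij}},\qquad
\E\bigl[e^{-\lambda(1-\alpha_{ij})Y_{ij}}\bigr]\le e^{-\lambda(1-2\alpha_{ij})y^p_{ij}} .
\end{equation}
If $q_{ij}\in\{0,1\}$ or $i\in Z_p$, then $Y_{ij}$ is constant and \eqref{eq:mgf} is immediate.
Otherwise $q_{ij}=K2^jx_i<1$.
Thus $x_i<1$, and $i\notin Z_p$ gives $p_i\le2\theta x_i$.
Consequently,
\[
0\le\lambda Y_{ij}\le\frac{2\lambda\theta}{K2^j}=\alpha_{ij}.
\]
For $0\le\xi\le\alpha\le1/2$, the inequalities $\ln(1+\xi)\ge\xi-\xi^2/2$ and $e^{-w}\le1-w+w^2/2$ for $w\ge0$ give
\[
e^{(1-\alpha)\xi}\le1+\xi,\qquad e^{-(1-\alpha)\xi}\le1-(1-2\alpha)\xi .
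\]
Substituting $\xi=\lambda Y_{ij}$, taking expectations and using $1+w\le e^w$ proves \eqref{eq:mgf}.

By independence and Markov's inequality, each of the two bounds on $\score(p)$ fails with probability at most $e^{-\lambda\theta}=1/(16N)$.
A union bound over the $2N$ events completes the proof. \qed
\end{proof}

\begin{lemma}\label{lem:witness}
If $p\in P$ attains $L^*$, then $\sum_{i,j}(1-2\alpha_{ij})\,y^p_{ij}>L^*-7\theta$.
\end{lemma}
\begin{proof}
Let $A=\{(i,j)\mid i\notin Z_p,\ 0\le j\le J,\ n_i^*>h_{i,j+1}\}$.
All terms of the sum are non-negative, so it is at least
\begin{equation}\label{eq:split}
\sum_{(i,j)\in A}y^p_{ij}\;-\;\sum_{(i,j)\in A}2\alpha_{ij}\,p_i .
\end{equation}

We first bound the left sum.
Call $i$ \emph{regular} if $i\notin Z_p$, $n_i^*\le Bx_i$ and $n_i^*\le Bp_i/\theta$.
The MECs that violate the first condition have $p$-mass less than $\theta$ by Lemma~\ref{lem:Z}.
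The same holds for the second condition by Lemma~\ref{lem:cover}.
Those that violate the third have mass at most $\theta|n^*|/B\le\theta$.

Let $i$ be regular with $n_i^*>0$.
The levels $j$ with $(i,j)\in A$ form a non-empty range $j_0,\dots,J$.
We have $h_{ij_0}\ge n_i^*$, by regularity if $j_0=0$ and by minimality of $j_0$ otherwise.
The terms of $i$ therefore telescope to $p_if^p_i(h_{ij_0})\ge p_i\,l_i(n_i^*)$.
MECs with $n_i^*=0$ contribute nothing to $L^*$.
So the left sum in \eqref{eq:split} exceeds $L^*-3\theta$.

For the right sum, let $S_j=\{i\mid(i,j)\in A,\ q_{ij}<1\}$.
Every $i\in S_j$ has $p_i\le2\theta x_i$, as in the previous proof.
If $j<J$, it also has $x_i<2^{j+1}n_i^*/B$, and thus $p(S_j)\le4\theta\,2^j$.
The same bound holds for $j=J$, because $\theta\,2^J\ge1$.
Hence the right sum is at most
\[
\sum_{j=0}^{J}\frac{2^{-j}}{J+1}\cdot4\theta\,2^j=4\theta .
\]
The two estimates together give the claim. \qed
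\end{proof}

The next lemma uses the charging argument of Pitt's vertex cover algorithm~\cite{Pit85}.

\begin{lemma}\label{lem:upper}
With probability at least $7/8$, we have $U\le U^*+\theta$ after the loop in line~\ref{ln:loop}.
\end{lemma}
\begin{proof}
Call a round \emph{open} if the allocation $n$ at its start has $U(n)>U^*+\theta$.
The vector $p$ chosen in an open round satisfies
\[
\theta<\sum_i p_i\bigl(u_i(n_i)-u_i(n_i^*)\bigr)\le p(\{i\mid n_i<n_i^*\}).
\]
So, with conditional probability at least $\theta$, the round decreases $\sum_i\max\{0,n_i^*-n_i\}$ by one.
This quantity is non-negative, at most $B$, and never increases.
The expected number of open rounds is therefore at most $B/\theta$.
If $U>U^*+\theta$ at the end, then all $\lceil8B/\theta\rceil$ rounds were open.
By Markov's inequality, this has probability at most $1/8$. \qed
\end{proof}

\paragraph{Success of a stage}
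Suppose that the events of Lemmas~\ref{lem:conc} and~\ref{lem:upper} both occur, which has probability at least $3/4$.
Let $p$ attain $L^*$.
After line~\ref{ln:raise},
\begin{align*}
L&\ge\sum_i\hat p_i\,l_i(B\hat p_i/\theta)\ge\sum_{i,j}y^{\hat p}_{ij}&&\text{(by telescoping)}\\
&\ge\score(\hat p)-\theta\ge\score(p)-\theta&&\text{(by Lemma~\ref{lem:conc} and the choice of $\hat p$)}\\
&>L^*-9\theta&&\text{(by Lemmas~\ref{lem:conc} and~\ref{lem:witness}).}
\end{align*}
At the end of the stage, the gap is thus smaller than $\gap(n^*)+10\theta=\gap(n^*)+\gamma$.

\paragraph{Total cost}
In any stage, the expected number of steps in line~\ref{ln:probe} is at most
\[
\sum_{i,j}q_{ij}h_{ij}\le(J+1)KB\sum_i x_i^2 .
\]
Line~\ref{ln:raise} makes at most $B/\theta$ steps, and the loop makes at most $9B/\theta$.
Conditioned on the past, a stage therefore has expected cost at most $CB$, where
\[
C=(J+1)K\,\Mod_2(\theta)+10/\theta .
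\]
Let $B_0$ be the least power of two with $B_0\ge|n^*|$.
The stages up to $B_0$ cost at most $2CB_0$ in expectation.
For $a\ge1$, the stage with budget $2^aB_0$ contributes to $T$ only if the $a$ preceding stages have failed, which has probability at most $4^{-a}$.
Hence
\[
\E[T]\le2CB_0+\sum_{a\ge1}4^{-a}\,2^aCB_0=3CB_0\le6C\,|n^*| .
\]
Substituting $K$ and $\theta=\gamma/10$ gives the stated bound. \qed

\section{Proof of Theorem~\ref{th:sep}}

Part~1 and the lower bound in Part~3 follow from \eqref{eq:moduli} and Theorems~\ref{th:det} and~\ref{th:rand}.

\paragraph{Part 2}
Fix $t$, and let $a_i$ be the expected number of steps that MEC $i$ receives among the first $t$.
Since the rule is oblivious, $a_i$ does not depend on the instance.
Some group $S$ has $a(S)\le t/k$.
Give each $i\in S$ delay $\lfloor4a_i\rfloor+2$, and all other MECs a delay greater than $t$.
Resolving $S$ gives gap $0$ at cost at most $4t/k+2g$.

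By Markov's inequality, the rule resolves a given $i\in S$ within $t$ steps with probability at most $1/4$.
So it resolves more than half of $S$ with probability at most $1/2$.
Otherwise its gap is at least $1/2\ge\gamma$.
Hence $\E[T]\ge t/2$, and letting $t\to\infty$ gives the bound $k/8$.

\paragraph{Part 3, upper bound}
We use median elimination~\cite{EMM06}.
Given $k$ distributions on $[0,1]$ and $\theta\in(0,1)$, this algorithm draws $O(k/\theta^2)$ samples.
With probability at least $7/8$, it returns a distribution whose mean is within $\theta$ of the largest mean.

Let $\theta=\gamma/4$, and replace lines~\ref{ln:mark}--\ref{ln:select} of Algorithm~\ref{alg:sample} by median elimination on the groups.
To sample from a group, choose one of its MECs $i$ uniformly at random, advance it to depth $h=B/(\theta g)$, and return $l_i(h)$.
Let $\hat p$ be the uniform distribution on the selected group.
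Line~\ref{ln:raise} advances this whole group to depth $h$, after which $L$ is at least its mean.

Suppose that $B\ge|n^*|$.
At most $\theta g$ MECs have $n_i^*>h$, so the largest mean is at least $L(n^*)-\theta$.
Together with Lemma~\ref{lem:upper}, this shows that with probability at least $3/4$ the stage ends with $L\ge L(n^*)-2\theta$ and $U\le U(n^*)+\theta$.
The gap is then smaller than $\gap(n^*)+\gamma$.

A stage costs at most $CB$ with $C=O\bigl(k/(\theta^3g)+1/\theta\bigr)$, which is $O(k/(\gamma^3g))$ because $k\ge g$.
The summation at the end of Appendix~\ref{app:rand} gives $\E[T]\le6C|n^*|$. \qed

\section{Proof of Theorem~\ref{th:log}}

Fix $d\ge2$ and let $t=\lfloor dk^2/16\rfloor$.
Independently in each group, give one uniformly random MEC delay $d$.
Give all other MECs a delay greater than $t$.
Resolving the $k$ chosen MECs gives gap $0$ at cost $dk$.
By \eqref{eq:resolved}, a gap below $\gamma\le1/2$ requires a resolved MEC in more than $k/2$ groups.

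Call the $d$-th step in a MEC a \emph{probe}.
The first $t$ steps contain at most $k^2/16$ probes, so at most $k/8$ groups receive more than $k/2$ of them.
Until the chosen MEC of a group is found, it is conditionally uniform among the unprobed MECs of that group.
Each of the first $\lfloor k/2\rfloor$ probes in a group therefore resolves a MEC with conditional probability at most $2/k$.
In expectation, such probes resolve at most $k/8$ MECs in total.

After $t$ steps, the expected number of groups with a resolved MEC is thus at most $k/4$.
This number exceeds $k/2$ with probability at most $1/2$.
Hence $\E[T]\ge(t+1)/2\ge dk^2/32$, and the same holds for some fixed instance.
Letting $d\to\infty$ gives $\rrand(\gamma)\ge k/32$. \qed

\end{document}
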